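\documentclass[letterpaper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\attr}{\mathit{Attr}}
\newcommand{\calg}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}

\title{A Short Average Case Analysis of the Classical B\"uchi Algorithm\\
for Random MDPs with Out-degree at Least Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the classical algorithm for almost-sure winning in Markov decision
processes (MDPs) with B\"uchi objectives. Suppose that each vertex independently
picks a uniformly random set of successors of a prescribed size, and that these
sizes lie between two and a constant. Chatterjee, Joglekar and Shah proved that
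the algorithm then takes $O(\log n)$ iterations and $O(n)$ time in expectation,
where $n$ is the number of vertices. We give an elementary proof of about one
page. It also yields more: whenever all out-degrees are at least two, bounded or
not, the expected number of iterations is at most an absolute constant, and the
expected time is linear in the number of edges. We also give short proofs of
their two theorems on Erd\H{o}s--R\'enyi graphs, for edge probability at least
$c\log(n)/n$ with $c>2$, and for edge probability $1/2$.
\end{abstract}

\section{Introduction}

This paper simplifies and sharpens the average case analysis of a basic
algorithm in probabilistic verification. We recall the problem and what is known
about it, and then describe our results and the idea behind the proof.

\smallskip\noindent{\bf Markov decision processes and qualitative analysis.}
A \emph{Markov decision process (MDP)} is a directed graph in which a controller
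selects the next move at some vertices and chance selects it at the others. A
\emph{B\"uchi objective} asks that a target set be visited infinitely often.
\emph{Qualitative analysis} determines the vertices from which the controller
can achieve this with probability~1. The classical algorithm for this
task~\cite{CY95,deAlfaro} repeatedly finds the vertices that cannot reach the
target and deletes them, along with the vertices from which the controller
cannot avoid them. On $n$ vertices and $m$ edges, its worst case is $\Theta(n)$
iterations and $\Theta(nm)$ time.

\smallskip\noindent{\bf Previous results.}
Algorithms with better worst case bounds are known; see for
example~\cite{CH14}. The average case of the classical algorithm was analyzed by
Chatterjee, Joglekar and Shah~\cite{CJS}. Their main result (Theorem~1 there)
concerns random graphs with prescribed out-degrees between two constants
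$d_{\min}$ and $d_{\max}$. It gives $O(\log n)$ expected iterations and $O(n)$
expected time. They also obtain $O(1)$ expected iterations when the target set
has at least $C\log n$ vertices, for a constant $C$ depending on the degrees.
The proof takes nineteen lemmas, and we know of no later simplification. It
assumes $d_{\min}\ge2$; this is not written in the statement, but is used in
their Lemmas~6, 7, 13 and~15. We make the same assumption.

Reachability in random digraphs has a longer history. Karp~\cite{Karp} proved a
gap theorem for the size of a reachable set when the edges are independent.
Digraphs in which all vertices have the same out-degree were studied by
Grusho~\cite{Grusho}, Cai and Devroye~\cite{CD}, and Addario-Berry, Balle and
Perarnau~\cite{ABP}.

\smallskip\noindent{\bf Our contribution.}
We reprove the three theorems of~\cite{CJS}, the first in a stronger form. The
target set is always fixed before the edges are drawn.
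\begin{enumerate}
\item \emph{MDPs with constant out-degree.} Let the successor sets be
independent and uniformly random, with prescribed sizes that are all at least
two. For every target set, the expected number of iterations is at most $462$
and the expected time is $O(m)$ (Theorem~\ref{thm:main}). With bounded
out-degrees the time is thus $O(n)$, and the $O(\log n)$ bound on the iterations
improves to $O(1)$.

\item \emph{MDPs in the Erd\H{o}s--R\'enyi model.} For edge probability
$p\ge c\log(n)/n$ with a constant $c>2$, the expected number of iterations is
$O(1)$ and the expected time is linear in the expected size of the graph
(Theorem~\ref{thm:er}). For $p=1/2$, a nonempty target set and large $n$, a
second iteration occurs with probability below $(3/4)^n$
(Theorem~\ref{thm:half}).
\end{enumerate}

\noindent{\em Technical contributions.}
Two observations are taken from~\cite{CJS}. First, the set $S$ of vertices that
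can reach the target controls the number of iterations. Second, no edge enters
$S$ from outside, while each non-target vertex of $S$ has an edge into $S$.
In~\cite{CJS} the candidates for $S$ are then grouped by how many vertices of
each degree they contain. The largest group contribution is estimated in three
ranges of $|S|$, using constrained optimization and Stirling's inequalities.

We do not group the candidates. The bounds for all candidates of one size are
terms in the expansion of a single product, which has one factor for each
non-target vertex. Bounding the factors one at a time removes the degrees from
the problem, and only a geometric-type series remains to be summed. The device
is the familiar generating function method of Chernoff~\cite{Chernoff}, and the
use of binomial tail bounds for reachable sets appears in Karp's
work~\cite{Karp}. What we add is its direct application to the sum over
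candidates, which needs no exploration process. The proofs below use no result
from the papers cited.

\section{Definitions}

\noindent{\bf MDPs and B\"uchi objectives.}
An MDP has a finite directed graph $(V,E)$ whose vertices are split into
\emph{player-1} vertices $V_1$ and \emph{probabilistic} vertices $V_P$. We write
$n=|V|$, $m=|E|$, and $E(v)$ for the set of successors of $v$. At $v\in V_1$
player~1 chooses a successor. At $v\in V_P$ a successor is drawn from a given
distribution with support $E(v)$. For a \emph{target set} $B\subseteq V$, a
vertex is \emph{almost-sure winning} if player~1 has a strategy under which the
play from that vertex visits $B$ infinitely often with probability~1. Logarithms
are natural throughout.

\smallskip\noindent{\bf Random attractor.}
For $U\subseteq V$, the set $\attr_P(U)$ is the least $X\supseteq U$ that
contains every $v\in V_P$ with $E(v)\cap X\ne\emptyset$ and every $v\in V_1$
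with $E(v)\subseteq X$.

\smallskip\noindent{\bf Classical algorithm.}
In each iteration, the algorithm finds the set $U$ of vertices of the current
graph that have no path in it to a remaining vertex of $B$. If $U=\emptyset$, it
returns the current vertex set, which is the almost-sure winning
set~\cite{CY95,deAlfaro}. Otherwise it deletes $\attr_P(U)$, computed in the
current graph, and repeats. An iteration consists of two backward searches and
costs $O(n+m)$. Let $I$ be the number of iterations and $T$ the total time.

\smallskip\noindent{\bf Reverse reachable set.}
Let $S\supseteq B$ be the set of vertices with a path to $B$ in the input graph,
and put
\[
N=\begin{cases}|S|&\text{if } S\ne V,\\ 0&\text{if } S=V.\end{cases}
\]

\begin{lemma}\label{lem:iter}
On every input, $I\le N+2$, and hence $T=O((n+m)(N+2))$.
\end{lemma}
\begin{proof}
If $S=V$, then $I=1$. Otherwise only vertices of $S$ survive the first
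iteration. Each later iteration, except the last, deletes at least one of them.
\end{proof}

Since $N$ depends only on the graph and on $B$, all our bounds hold for every
partition $(V_1,V_P)$, even one chosen after the edges are drawn.

\section{Average Case Analysis for MDPs with Constant Out-degree}
\label{sec:degree}

\noindent{\em Family of graphs and results.}
Fix $V$, a target set $B\subseteq V$, and integers $2\le d_v\le n$ for $v\in V$.
The sets $E(v)$ are independent, and $E(v)$ is uniform among the subsets of $V$
of size $d_v$. Thus $m=\sum_v d_v$ is fixed. The model of~\cite{CJS} is the case
in which the $d_v$ are also bounded by a constant $d_{\max}$. We will show that
$\Exp[N]$ is bounded by an absolute constant.

\smallskip\noindent{\em Notation.}
For a size $1\le k\le n-1$, we write $\ell=n-k$ and $y=\ell/n$.

\subsection{The Size of the Reverse Reachable Set}

\begin{lemma}[Upper bound for each size]\label{lem:size}
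For $1\le k\le n-1$ we have $\Prb(|S|=k)\le y^{\ell}(1+y)^k$.
\end{lemma}
\begin{proof}
The probability that a vertex $v$ has no edge into a given set of $k$ vertices
is
\[
q_v=\binom{\ell}{d_v}\Big/\binom{n}{d_v}\le y^{d_v}\le y^2 .
\]
Let $K\supseteq B$ have size $k$. If $S=K$, then every vertex of $K\setminus B$
has an edge into $K$, and no vertex outside $K$ has one. These conditions
concern different vertices, so by independence
\begin{equation}\label{eq:candidate}
\Prb(S=K)\le\prod_{v\in K\setminus B}(1-q_v)\prod_{v\notin K}q_v .
\end{equation}
Multiply by $z^\ell$, where $z=1+1/y$, and sum over $K$:
\[
z^{\ell}\,\Prb(|S|=k)
\le\sum_{K\supseteq B,\ |K|=k}\ \prod_{v\in K\setminus B}(1-q_v)
      \prod_{v\notin K}zq_v
\le\prod_{v\notin B}\bigl((1-q_v)+zq_v\bigr).
\]
The second inequality holds because expanding the last product gives one
nonnegative term for each $K\supseteq B$, and the sum consists of those with
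$|K|=k$. Each factor equals $1+q_v/y\le1+y$. Therefore
$\Prb(|S|=k)\le z^{-\ell}(1+y)^n=y^{\ell}(1+y)^k$.
\end{proof}

\begin{lemma}[Main lemma]\label{lem:mean}
We have $\Exp[N]\le460$.
\end{lemma}
\begin{proof}
The function $f(u)=ue^{1-u}$ increases on $[0,1]$ and decreases on $[1,\infty)$.
Both $f(1/2)$ and $f(3/2)$ are less than $\rho=0.91$. We apply $1+u\le e^u$ to
one or the other factor in Lemma~\ref{lem:size}.

\emph{Small $k$: $k\le n/2$.} Here $y\ge1/2$. Since
$y^\ell=(1-k/n)^\ell\le e^{-yk}$, we get
\[
k\,\Prb(|S|=k)\le k\,f(1+y)^k\le k\rho^{k}.
\]

\emph{Large $k$: $k>n/2$.} Here $y<1/2$. Since
$(1+y)^k\le e^{yk}=e^{(1-y)\ell}$ and $f(y)\le ey$, we get
\[
k\,\Prb(|S|=k)\le n\,f(y)^{\ell}\le n\cdot ey\cdot\rho^{\ell-1}
   =e\,\ell\rho^{\ell-1}.
\]
Summing over $1\le k\le n-1$ gives
\[
\Exp[N]\le(1+e)\sum_{j\ge1}j\rho^{j-1}=\frac{1+e}{(1-\rho)^2}<460. \qedhere
\]
\end{proof}

\subsection{Expected Number of Iterations and Running Time}

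\begin{theorem}\label{thm:main}
Fix a target set and out-degrees $d_v\ge2$, and let the sets $E(v)$ be
independent uniformly random $d_v$-subsets of $V$. Then the classical algorithm
satisfies $\Exp[I]\le462$ and $\Exp[T]=O(m)$, with an absolute implied constant.
In particular, if all out-degrees lie between $2$ and a constant $d_{\max}$, it
takes $O(1)$ iterations and $O(n)$ time in expectation.
\end{theorem}
\begin{proof}
Take expectations in Lemma~\ref{lem:iter} and apply Lemma~\ref{lem:mean}. The
number $m$ is not random, and $n\le m\le n\max_v d_v$.
\end{proof}

\begin{remark}[Related models]
The bounds are uniform in the degrees. By conditioning, they extend to random
out-degrees that are all at least two, with $\Exp[m]$ in place of $m$.

They also hold when self-loops are forbidden, so that $E(v)$ is a uniformly
random $d_v$-subset of $V\setminus\{v\}$. In that case put
$q_v=\binom{\ell-1}{d_v}/\binom{n-1}{d_v}\le y^2$. A vertex outside $K$ has no
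edge into $K$ with probability $q_v$. For a vertex inside $K$ this probability
is $\binom{\ell}{d_v}/\binom{n-1}{d_v}\ge q_v$. So \eqref{eq:candidate} still
holds, and the rest of the proof is unchanged.
\end{remark}

\section{Average Case Analysis in the Erd\H{o}s--R\'enyi Model}

In the random digraph $\calg_{n,p}$, each ordered pair of vertices is an edge
independently with probability $p$. The target set is again fixed in advance. We
allow self-loops. Omitting them leaves $S$ and $N$ unchanged and can only
decrease $m$, so the bounds below hold under either convention. Vertices without
successors may occur, and Lemma~\ref{lem:iter} remains valid for them.

\subsection{$\calg_{n,p}$ with $p\ge c\log(n)/n$}

In this range an out-degree below two is very unlikely, so we can reduce to
Section~\ref{sec:degree}.

\begin{theorem}\label{thm:er}
Let $c>2$ be a constant and $p\ge c\log(n)/n$. On $\calg_{n,p}$, the classical
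algorithm satisfies $\Exp[I]=O(1)$ and $\Exp[T]=O(n+\Exp[m])$.
\end{theorem}
\begin{proof}
Let $d_v=|E(v)|$. The binomial tail $\beta=\Prb(d_v\le1)$ is nonincreasing in
$p$. With $p_0=c\log(n)/n$, this gives
\[
\beta\le(1+np_0)(1-p_0)^{n-1}\le e\,(1+c\log n)\,n^{-c}=O(n^{-2}).
\]
Given all the out-degrees, $m$ is fixed and the sets $E(v)$ are independent and
uniform of their sizes. We use Lemma~\ref{lem:mean} if every out-degree is at
least two, and $N\le n$ otherwise:
\[
\Exp\bigl[N\mid(d_v)_{v\in V}\bigr]\le460+n\sum_{v\in V}\ind\{d_v\le1\}.
\]
Hence $\Exp[N]\le460+n^2\beta=O(1)$. The out-degrees are independent, so
$\Exp[m\,\ind\{d_v\le1\}]\le(1+\Exp[m])\beta$ for each $v$. Multiplying the last
display by $m$ and taking expectations gives
\[
\Exp[mN]\le460\,\Exp[m]+n^2\beta\,(1+\Exp[m])=O(1+\Exp[m]).
\]
Both claims now follow from Lemma~\ref{lem:iter}.
\end{proof}

\subsection{Average Case Analysis over All Graphs}

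The choice $p=1/2$ makes all digraphs on $V$ equally likely. Here the standard
union bound over cuts is enough.

\begin{theorem}\label{thm:half}
Let the target set be nonempty and $n$ sufficiently large. On $\calg_{n,1/2}$ we
have $\Prb(I>1)<(3/4)^n$.
\end{theorem}
\begin{proof}
If $I>1$, then $S$ is a nonempty proper subset of $V$ that no edge enters. A
given set of size $k$ has no entering edge with probability $2^{-k(n-k)}$. By
the symmetry between $k$ and $n-k$, for large $n$,
\[
\Prb(I>1)\le\sum_{k=1}^{n-1}\binom nk2^{-k(n-k)}
\le2\sum_{1\le k\le n/2}\bigl(n2^{-n/2}\bigr)^k\le4n2^{-n/2}.
\]
As $2^{-1/2}<3/4$, the right side is less than $(3/4)^n$ for large $n$.
\end{proof}

\end{document}
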